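# On the minimal width of deep ReLU neural networks for optimal approximation of Sobolev and Besov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks of sufficiently large width $W$ and depth $L$ approximate the unit ball of the Sobolev space $\mathcal W^{s,q}([0,1]^d)$ in $L^p$ at the rate $\mathcal O((WL)^{-2s/d})$ whenever $1/q-1/p<s/d$. This paper determines how far the width can be reduced, for all $d\ge2$ and $p<\infty$. Width $d+1$ always gives the optimal rate $L^{-2s/d}$. At width $d$, the error has the exact order $L^{-\gamma}$ with
$$\gamma=\min\{2s/d,\ 1,\ s-(d-1)(1/q-1/p)_+\}.$$
Hence the minimal width is $d$ when $\gamma=2s/d$, and $d+1$ otherwise. The same holds for Besov spaces, up to a logarithmic factor in one borderline case. The lower bounds rest on two geometric results about partitions of the cube by successive half-space cuts.

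## 1 Introduction

Much of the theory of deep learning relies on quantitative approximation theorems. For the ReLU activation, very deep networks attain twice the convergence exponent of classical methods with the same number of parameters [Yarotsky, 2018; Lu et al., 2021; Shen et al., 2022; Siegel, 2023]. A separate line of work asks how narrow a network can be while remaining a universal approximator [Lu et al., 2017; Hanin and Sellke, 2017; Park et al., 2021; Kim et al., 2024]. Here we ask how narrow it can be while keeping the optimal rate.

Let $\mathcal{NN}(W,L)$ be the class of ReLU networks with width $W$ and depth $L$. Let $\mathcal F$ be the unit ball of $\mathcal W^{s,q}(\Omega)$ or of the Besov space $\mathcal B^s_{q,r}(\Omega)$, where $\Omega=[0,1]^d$, and put
$$\mathcal E(W,L):=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal{NN}(W,L)}\|f-g\|_{L^p(\Omega)}.$$
Under the condition $1/q-1/p<s/d$, Siegel [2023] obtained the optimal rate $\mathcal O(L^{-2s/d})$ at width $25d+31$. Yang [2024] proved that
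$$\mathcal E(W,L)\le C(WL)^{-2s/d}\tag{1.1}$$
for all sufficiently large $W$ and $L$, and asked for precise estimates of the least admissible width $W^*$.

Several results bear on this question. Liu and Chen [2024] reached the optimal rate for continuous functions with width $d+1$ when $p<\infty$, and with width $d+11$ when $p=\infty$. Their rate is expressed through the modulus of continuity, which corresponds to $s\le1$ and $q=\infty$. Networks of width $d$ are not dense in $C(\Omega)$ [Hanin and Sellke, 2017], but they are dense in $L^p(\Omega)$ for $d\ge2$ and $p<\infty$ [Kim et al., 2024]. The density proof gives no bound on the depth. Hernandez and Zuazua [2026] point this out and ask whether their depth and parameter estimates at width $d+1$ have analogues at width $d$.

We determine $W^*$ by finding the exact rate at width $d$. For Sobolev balls with $d\ge2$ and $p<\infty$, we prove that
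$$\mathcal E(d,L)\asymp L^{-\min\{2s/d,\;1,\;s-(d-1)(1/q-1/p)_+\}},\qquad \mathcal E(d+1,L)\asymp L^{-2s/d}.\tag{1.2}$$
In particular, $W^*$ depends on $s$, $p$ and $q$ as well as on the dimension.

The main difficulty lies in the last two exponents in the minimum. They cannot come from the VC-dimension, which already has order $L^2$ at width $d$. We use instead that a network of width $d$ peels the cube into $\mathcal O(L)$ convex slices and is constant in one direction on each slice. We show that this forces an error of order $1/L$ for a single quadratic polynomial. We also construct $\mathcal O(L)$ disjoint balls, with radius of order $1/L$, such that every peeling leaves a fixed proportion of them uncut. For the upper bound, we show that width $d$ suffices to locate the input in a nonuniform product grid with $L$ intervals on each axis. The rest of the computation needs only two neurons per layer.

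Section 2 states the results, and Section 3 draws a consequence for regression. Sections 4 and 5 prove the lower and upper bounds, with three technical lemmas deferred to the Appendix. The letters $c$ and $C$ denote positive constants whose values may vary and which depend at most on $s,p,q,r,d$, unless we say otherwise. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ or $\ell^p$, and $|S|$ for the volume of $S$.

## 2 Main approximation results

Let $\sigma(t)=\max\{t,0\}$ act on vectors coordinatewise. The class $\mathcal{NN}(W,L)$ consists of the maps $g=A_Lg_L+b_L$, where
$$g_0(x)=x,\qquad g_{\ell+1}(x)=\sigma(A_\ell g_\ell(x)+b_\ell),\quad \ell=0,\dots,L-1,$$
and each of $g_1,\dots,g_L$ has at most $W$ components. The weights are arbitrary real numbers. This class increases with both $W$ and $L$.

For non-integer $s$, $\mathcal W^{s,q}(\Omega)$ is the Sobolev–Slobodeckij space. With $k=\lfloor s\rfloor+1$ and the modulus of smoothness $\omega_k$, the Besov norm is
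$$\|f\|_{\mathcal B^s_{q,r}}=\|f\|_q+\|t^{-s}\omega_k(f,t)_q\|_{L^r((0,\infty),\,dt/t)}.$$
If $X$ is $\mathcal W^{s,q}(\Omega)$ or $\mathcal B^s_{q,r}(\Omega)$, we have the classical embeddings [Adams and Fournier, 2003]
$$\mathcal B^s_{q,1}(\Omega)\hookrightarrow X\hookrightarrow\mathcal B^s_{q,\infty}(\Omega).\tag{2.1}$$

Throughout the paper we assume that
$$d\ge2,\qquad 1\le p<\infty,\qquad 1\le q,r\le\infty,\qquad s>d\theta,\quad\text{where }\theta:=(1/q-1/p)_+ .$$
We put
$$\beta:=s-(d-1)\theta,\qquad \gamma:=\min\{2s/d,\,1,\,\beta\}.$$

**Theorem 2.1.** *Let $\mathcal F$ be the unit ball of $\mathcal W^{s,q}(\Omega)$. For every $L\in\mathbb N$,*
$$cL^{-\gamma}\le\mathcal E(d,L)\le CL^{-\gamma},\qquad cL^{-2s/d}\le\mathcal E(d+1,L)\le CL^{-2s/d}.$$

**Theorem 2.2.** *Let $\mathcal F$ be the unit ball of $\mathcal B^s_{q,r}(\Omega)$. The bounds of Theorem 2.1 hold, except that when $\beta=\gamma=1$, the upper bound for $\mathcal E(d,L)$ is replaced by $CL^{-1}\log^2(2L)$.*

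The saturation at the exponent $1$ is already visible on one polynomial.

**Theorem 2.3.** *Let $f_*(x)=\sum_{j=1}^d(x_j-1/2)^2$. For every $L\in\mathbb N$,*
$$cL^{-1}\le\inf_{g\in\mathcal{NN}(d,L)}\|f_*-g\|_p\le CL^{-1}.$$

With one more neuron per layer, the error for $f_*$ decays faster than any power of $L$, by Theorem 2.1.

Define $W^*$ as the least $W$ for which $\mathcal E(W,L)=\mathcal O(L^{-2s/d})$ as $L\to\infty$. Then (1.1) holds for all $W\ge W^*$ and all sufficiently large $L$, because the finitely many widths not covered by Yang [2024] only affect the constant. A network of width less than $d$ is constant along the kernel of $A_0$, so $W^*\ge d$. Solving $\gamma=2s/d$ gives the following answer.

**Corollary 2.4.** *For the unit ball of $\mathcal W^{s,q}(\Omega)$, we have $W^*=d$ if*
$$s\le\frac d2\qquad\text{and}\qquad\frac1q-\frac1p\le\frac{d-2}{d-1}\cdot\frac sd,\tag{2.2}$$
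*and $W^*=d+1$ otherwise. The same holds for $\mathcal B^s_{q,r}(\Omega)$, except possibly when $s=d/2$ and $\theta=(d-2)/(2d-2)$.*

For example, $\mathcal W^{1,2}([0,1]^3)$ embeds compactly in $L^p$ for $p<6$. Its minimal width is $3$ for $p\le3$ and $4$ for $3<p<6$. In the latter range, width $3$ gives the exact rate $L^{-2/p}$. In the plane, $W^*=2$ precisely when $s\le1$ and $p\le q$.

It is also useful to compare $\gamma$ with the exponent $s/d$ of adaptive piecewise polynomials with $L$ parameters. We always have $\beta>s/d$, and $\beta$ tends to $s/d$ at the embedding line. Thus networks of width $d$ beat the classical rate exactly when $s<d$, and their advantage disappears as the embedding line is approached. For $s>d$, they are polynomially worse than classical methods.

We do not determine $W^*$ for $d=1$ or $p=\infty$, nor the correct logarithmic factor in the exceptional Besov case. We also make no attempt to bound the weights.

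## 3 An application to machine learning

Consider $n\ge2$ independent samples of $(X,Y)$, where $X$ has a law $\mu$ with bounded density on $\Omega$ and $\mathbb E\exp(c_1Y^2)<\infty$ for some $c_1>0$. Suppose that the regression function $f$ is bounded and lies in the unit ball of $\mathcal W^{s,q}(\Omega)$, with $1/q-1/2<s/d$. Let $\widehat h_n$ be a least squares estimator over $\mathcal{NN}(W,L_n)$, truncated at a level proportional to $\log n$. Here $W$ is fixed and $L_n\asymp n^{d/(2d+4s)}$. Constants in this section may also depend on these data.

For sufficiently large $W$, Yang [2024, Theorem 3.1] proved the nearly minimax bound
$$\mathbb E\|\widehat h_n-f\|_{L^2(\mu)}^2\le Cn^{-\frac{2s}{d+2s}}(\log n)^4.\tag{3.1}$$

**Corollary 3.1.** *The bound (3.1) holds for $W=d+1$. It holds for $W=d$ if (2.2) is satisfied with $p=2$. If $s>d/2$, it fails in general for $W=d$, even when least squares is replaced by any other rule for choosing the network.*

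*Proof.* The proof of (3.1) requires a large width only in order to apply (1.1) with $p=2$. So the first two claims follow from Theorem 2.1.

For the last claim, let $\mu$ be uniform and let $f$ be a small positive multiple of $f_*$. Truncation at level $B$ is the map $t\mapsto\sigma(t+B)-\sigma(t-B)-B$, so $\widehat h_n\in\mathcal{NN}(d,L_n+1)$. By Theorem 2.3, the squared error is at least $cn^{-d/(d+2s)}$ for every sample. This contradicts (3.1) when $2s>d$. ∎

## 4 Geometric proof of the lower bounds

### 4.1 Networks of width $d$ and peelings

A *cut* is an affine function on $\mathbb R^d$ whose gradient is a unit vector. A sequence of cuts $\lambda_1,\dots,\lambda_n$ defines the convex sets
$$K_0=\Omega,\qquad K_i=K_{i-1}\cap\{\lambda_i\le0\},\qquad S_i=K_{i-1}\cap\{\lambda_i>0\}.\tag{4.1}$$
We call the sequence a *peeling* if $K_n=\emptyset$. The *slices* $S_1,\dots,S_n$ then partition $\Omega$. A function $g$ is *constant along $v$ on $S$* if $g(x)=g(y)$ whenever $x,y\in S$ and $x-y\in\mathbb Rv$.

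The next lemma quantifies an observation that underlies the non-density results of Lu et al. [2017] and Hanin and Sellke [2017]. Partitions of the form (4.1) also occur in the construction of Kim et al. [2024].

**Lemma 4.1.** *For every $g\in\mathcal{NN}(d,L)$, there are a peeling with $n\le dL+1$ cuts and unit vectors $v_1,\dots,v_n$ such that $g$ is constant along $v_i$ on $S_i$.*

*Proof.* After adding zero neurons, $A_0,\dots,A_{L-1}$ are $d\times d$ matrices. Let $m$ be the least index for which $A_m$ has a nontrivial kernel. Since $A_L$ has one row and $d\ge2$, we have $m\le L$. Put $T_0x=x$ and $T_{\ell+1}x=A_\ell T_\ell x+b_\ell$. The maps $T_0,\dots,T_m$ are affine bijections.

As cuts, take the normalized functions $-(T_\ell x)_j$ for $1\le\ell\le m$ and $1\le j\le d$, in lexicographic order of $(\ell,j)$. On the slice with index $(\ell,j)$, all earlier layers have nonnegative inputs. Hence $g_\ell(x)=\sigma(T_\ell x)$ there, with $(T_\ell x)_j<0$. So $g_\ell$, and therefore $g$, is constant along the direction that changes only $(T_\ell x)_j$.

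On the remaining set we have $g_m=T_m$. There $g$ is constant along any direction that the linear part of $T_m$ sends into $\ker A_m$. A final cut that is positive on all of $\Omega$ makes this set the last slice. ∎

### 4.2 Saturation for a quadratic function

*Proof of the lower bound in Theorem 2.3.* It suffices to treat $p=1$. Translate so that $\Omega=[-1/2,1/2]^d$ and $f_*(x)=|x|^2$, and apply Lemma 4.1 to $g$.

**Step 1: the error on one slice.** Let $S$ be the closure of a slice of positive volume, and let $v$ be its direction. Let $l(x)$ be the length of the chord of $S$ through $x$ parallel to $v$. This function is concave and nonnegative on $S$. Put
$$l_S=\max_{x\in S}l(x),\qquad w_S=\max_{x\in S}|v\cdot x|.$$
We claim that
$$\int_S|f_*-g|\ge c\,l_Sw_S|S|.\tag{4.2}$$

On a chord $\{y+tv:a\le t\le b\}$ through the interior of $S$, with $y\perp v$, we have $f_*-g=t^2-\kappa$ for a constant $\kappa$. Every quadratic $Q$ satisfies $\|Q'\|_{L^\infty(a,b)}\le C(b-a)^{-2}\|Q\|_{L^1(a,b)}$, by scaling. Therefore
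$$\int_a^b|t^2-\kappa|\,dt\ge c(b-a)\int_a^b|t|\,dt.$$
Integrating over $y$ gives $\int_S|f_*-g|\ge c\int_Sl(x)|v\cdot x|\,dx$.

Choose $x',x''\in S$ with $l(x')=l_S$ and $|v\cdot x''|=w_S$. The subset $\frac18x'+\frac34x''+\frac18S$ of $S$ has volume $8^{-d}|S|$. On it, $l(x)\ge l_S/8$ and $|v\cdot x|\ge w_S/2$. This proves (4.2).

**Step 2: slices removed before the center is reached.** Let $B$ be the closed ball of radius $1/4$ about the origin, and let $m$ be the first index with $B\not\subseteq K_m$. We claim that
$$|S|\le C\,l_Sw_S\qquad\text{for }S=\overline{S_i},\quad i<m.\tag{4.3}$$
Let $P$ be the orthogonal projection onto $v^\perp$. Since $|S|\le l_S\operatorname{vol}_{d-1}(PS)$, it is enough to show that $\operatorname{vol}_{d-1}(PS)\le Cw_S$. This is clear if $w_S\ge1/8$, so assume $w_S<1/8$.

Write $\lambda_i(x)=u\cdot x-b$. Since $B\subseteq K_i$, we have $b\ge1/4$. Let $t\in(0,\sqrt d\,]$ be the maximum of $\lambda_i$ on $K_{i-1}$, attained at $z$. By convexity, the ball $z+\frac{t}{2\sqrt d}(B-z)$ lies in $K_{i-1}$, and $\lambda_i\ge t/2$ on it. So $S$ contains a ball of radius $t/(8\sqrt d)$, which gives $t\le8\sqrt d\,w_S$.

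For $x\in S$,
$$Pu\cdot Px=u\cdot x-(u\cdot v)(v\cdot x)\in[b-w_S,\ b+t+w_S].$$
As $b-w_S\ge1/8$, this also gives $|Pu|\ge1/(8\sqrt d)$. Hence $PS$ lies in a slab of $v^\perp$ of width at most $8\sqrt d\,(t+2w_S)\le Cw_S$. Its diameter is at most $\sqrt d$, so (4.3) follows.

**Step 3: summation.** Some $y\in B$ has $\lambda_m(y)>0$. Half of the ball of radius $1/4$ about $y$ then lies in $\Omega\setminus K_m$. Thus $\sum_{i\le m}|S_i|\ge c_0$, where $c_0>0$ depends only on $d$.

Every slice satisfies $l_S\ge c|S|$ and $w_S\ge c|S|$. So if $|S_m|\ge c_0/2$, then (4.2) gives $\|f_*-g\|_1\ge c$. Otherwise, (4.2), (4.3) and the Cauchy–Schwarz inequality give
$$\|f_*-g\|_1\ge c\sum_{i<m}|S_i|^2\ge\frac{c\,(c_0/2)^2}{dL+1}.\qquad∎$$

### 4.3 Balls that a peeling leaves uncut

The exponent $\beta$ comes from the following result.

**Theorem 4.2.** *There are $c_0,M_0>0$, depending only on $d$, with the following property. For every integer $M\ge M_0$, there is a family of at most $M$ disjoint open balls of radius $1/M$ in $\Omega$ such that, for every peeling with at most $c_0M$ cuts, at least $M/4$ of the balls are each contained in a single slice.*

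The centers will be random. A direct union bound would lose a logarithm, because each cut has polynomially many positions at resolution $1/M$. We avoid this loss by showing that few cuts have both a large cross-section and a small slice. This estimate is in the spirit of the cap coverings of Bárány and Larman [1988], but we prove it directly.

Put $h=1/M$. Let $\mathcal U$ be a maximal $h/(2\sqrt d)$-separated subset of the unit sphere, and let
$$\mathcal H=\{x\mapsto u\cdot x-b:\ u\in\mathcal U,\ b\in h\mathbb Z\}.$$
By rounding the gradient and then the offset, we find for every cut $\lambda$ some $\mu\in\mathcal H$ with
$$\lambda+h\le\mu\le\lambda+3h\quad\text{on }\Omega.\tag{4.4}$$
For a compact convex set $K\subseteq\Omega$, define
$$a(K,\mu)=M\,|K\cap\{0<\mu\le4h\}|,\qquad V(K,\mu)=M\,|K\cap\{\mu>0\}|.$$
Note that $a(K,\mu)\le C$.

**Lemma 4.3.** *For every compact convex $K\subseteq\Omega$,*
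$$\sum_{\mu\in\mathcal H}a(K,\mu)^{3d}e^{-V(K,\mu)}\le C,$$
*where $C$ depends only on $d$.*

*Proof.* We show that for $0<\alpha\le1\le R$,
$$\#\{\mu\in\mathcal H:\ a(K,\mu)\ge\alpha,\ V(K,\mu)\le R\}\le CR^d\alpha^{1-3d}.\tag{4.5}$$
This suffices. Indeed, sort the nonzero terms according to $2^{-j}\le\min\{a,1\}<2^{1-j}$ and $R-1\le V<R$. The sum is then at most $C\sum_{j\ge0}\sum_{R\ge1}2^{-j}R^de^{-R}$.

Let $\mu$ be counted in (4.5). By Fubini's theorem, some section $D_\mu=K\cap\{\mu=t_0\}$ with $0<t_0\le4h$ has $(d-1)$-volume at least $\alpha/4$. The cone over $D_\mu$ whose apex maximizes $\mu$ on $K$ has volume at most $Rh$. Consequently,
$$0<\max_K\mu\le t:=CRh/\alpha.\tag{4.6}$$
Since $D_\mu$ has diameter at most $\sqrt d$, John's ellipsoid theorem shows that it contains a $(d-1)$-dimensional disc of radius $\rho:=c\alpha$. Denote its center by $y_\mu$.

Divide the cuts counted in (4.5) into at most $C\alpha^{-d}$ groups, according to the position of $y_\mu$ and the orthant of the gradient. We can arrange that any $\mu,\mu'$ in one group, with gradients $u,u'$, satisfy $|y_\mu-y_{\mu'}|\le\rho$ and $u\cdot u'\ge0$. Let $\phi\le\pi/2$ be the angle between $u$ and $u'$. Maximizing each cut over the disc of the other and using (4.6), we get
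$$\mu'(y_\mu)+\rho\sin\phi\le t,\qquad\mu(y_{\mu'})+\rho\sin\phi\le t.$$
On the other hand,
$$\mu'(y_\mu)+\mu(y_{\mu'})=\mu(y_\mu)+\mu'(y_{\mu'})+(u'-u)\cdot(y_\mu-y_{\mu'})\ge-\rho|u-u'|.$$
Since $\sin\phi\ge|u-u'|/\sqrt2$, it follows that $(\sqrt2-1)\rho|u-u'|\le2t$. Thus $|u-u'|\le CRh/\alpha^2$.

So each group involves at most $C(R/\alpha^2)^{d-1}$ gradients from $\mathcal U$. For each gradient, (4.6) allows at most $CR/\alpha$ offsets. The product of the three counts is $CR^d\alpha^{1-3d}$, which proves (4.5). ∎

*Proof of Theorem 4.2.* Let $z_1,\dots,z_M$ be independent and uniform in $\Omega$. For a sequence $\mu_1,\dots,\mu_m$ in $\mathcal H$, define $K_i$ as in (4.1) with $\mu_i$ in place of $\lambda_i$, and put
$$U_i=K_{i-1}\cap\{0<\mu_i\le4h\},\qquad N_i=\#\{j:z_j\in U_i\}.$$
The sets $U_i$ are disjoint. Call the sequence *rich* if $N_i\ge3d$ for every $i$ and $\sum_iN_i\ge M/4$.

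**Step 1: short rich sequences are unlikely.** Fix a sequence, and write $a_i=a(K_{i-1},\mu_i)$ and $V_i=V(K_{i-1},\mu_i)$. Then $\sum_iV_i\le M$. The multinomial formula gives
$$\mathbb P(N_i=k_i\text{ for all }i)\le\prod_i\frac{a_i^{k_i}}{k_i!}.$$
If $\sum_i k_i\ge M/4$, then $\exp(8\sum_ik_i-2M)\ge1$. Using also $a_i\le C$, we obtain
$$\mathbb P(\text{the sequence is rich})\le e^{-2M}\prod_{i=1}^m\sum_{j\ge3d}\frac{(e^8a_i)^j}{j!}\le e^{-M}\prod_{i=1}^mCa_i^{3d}e^{-V_i}.$$
Sum over $\mu_m$, then over $\mu_{m-1}$, and so on, applying Lemma 4.3 each time. A rich sequence of length $m$ therefore exists with probability at most $e^{-M}C_1^m$, where $C_1\ge2$ depends only on $d$.

Choose $c_0>0$ with $c_0\log C_1\le1/2$ and $3dc_0\le1/4$. A rich sequence of length at most $c_0M$ then exists with probability at most $2e^{-M/2}$.

**Step 2: the choice of balls.** Call $z_j$ *isolated* if it has distance at least $2h$ from $\partial\Omega$ and from all the other points. The expected number of non-isolated points is at most $C(Mh+M^2h^d)\le C$, since $d\ge2$. For large $M$, we can thus fix a realization with at least $3M/4$ isolated points and no rich sequence of length at most $c_0M$. Take the open balls of radius $h$ about the isolated points.

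For this realization, every sequence in $\mathcal H$ of length at most $c_0M$ satisfies
$$\sum_iN_i<M/2.\tag{4.7}$$
Suppose otherwise, and delete all cuts with $N_i<3d$. They account for at most $3dc_0M\le M/4$ points. Deleting cuts can only enlarge the sets $U_i$ of the remaining ones. So the remaining sequence is rich, which is a contradiction.

**Step 3: arbitrary peelings.** Given a peeling $\lambda_1,\dots,\lambda_n$ with $n\le c_0M$, choose $\mu_i$ by (4.4). By (4.7), at least $M/4$ isolated points lie outside $\bigcup_iU_i$.

Let $z$ be such a point, and let $i$ be the first index with $\mu_i(z)>0$. This index exists because some $\lambda_j(z)$ is positive. As $z\notin U_i$, we have $\mu_i(z)>4h$. Now (4.4) gives $\lambda_i(z)>h$, and $\lambda_j(z)\le-h$ for $j<i$. Hence the ball about $z$ lies in the $i$-th slice of the given peeling. ∎

### 4.4 Lower bounds for Sobolev and Besov functions

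*Proof of the lower bounds in Theorems 2.1 and 2.2.* By Siegel [2023, Theorem 3], both unit balls satisfy $\mathcal E(W,L)\ge c(W^3L^2)^{-s/d}$. This gives the exponent $2s/d$ at both widths. A fixed positive multiple of $f_*$ belongs to $\mathcal F$, so Section 4.2 gives $\mathcal E(d,L)\ge c/L$.

If $q\ge p$, then $\beta=s\ge2s/d$ and we are done. Suppose $q<p$. Choose an integer $M\ge M_0$ with $dL+1\le c_0M\le CL$, and let $z_j$ be the centers from Theorem 4.2. Fix a nonzero smooth radial function $\psi$ supported in $\{|x|\le1/2\}$, and put
$$\Psi(x)=\sum_j\psi(M(x-z_j)).$$
There are at most $M$ terms, and their supports are disjoint. Hence
$$\|\Psi\|_q\le CM^{-(d-1)/q},\qquad\omega_k(\Psi,t)_q\le C\min\{1,(Mt)^k\}M^{-(d-1)/q}.$$
It follows that $\|\Psi\|_{\mathcal B^s_{q,1}}\le CM^{s-(d-1)/q}$. By (2.1), $f=\kappa\Psi$ belongs to $\mathcal F$ for $\kappa=cM^{-s+(d-1)/q}$.

Let $g\in\mathcal{NN}(d,L)$. By Lemma 4.1 and Theorem 4.2, there are at least $M/4$ balls on each of which $g$ is constant along some direction. On the unit ball, the functions constant along $v$ form a closed subspace of $L^p$ that does not contain $\psi$. The distance from $\psi$ to this subspace is independent of $v$, because $\psi$ is radial. Scaling gives
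$$\|f-g\|_p\ge c\kappa\,(M\cdot M^{-d})^{1/p}=cM^{-\beta}\ge cL^{-\beta}.\qquad∎$$

## 5 Constructive proof of the upper bounds

As in Park et al. [2021], our networks consist of an encoder, which maps the input to one number, followed by a decoder. For $x\in[0,1)^d$, let
$$\operatorname{code}_m(x)=\sum_{j=1}^d2^{-jm}\lfloor2^mx_j\rfloor.$$
The binary expansion of this number lists the first $m$ digits of each coordinate. At width $d+1$, we compute the code of $x$ itself. At width $d$, we compute the code of a representative of $x$ in an adaptive grid. The decoder is the same in both cases.

### 5.1 Encoding the input

A bounded real quantity can pass through a layer on one neuron, since $t=\sigma(t+R)-R$ for large $R$. We therefore regard a network of width $W$ as acting on $W$ real registers. The following lemma is essentially due to Park et al. [2021].

**Lemma 5.1.** *Let $\phi:\mathbb R\to\mathbb R$ be continuous and piecewise linear with $n$ pieces. On every bounded set, $(x,y)\mapsto y+\phi(x)$ agrees with a network in $\mathcal{NN}(2,n)$.*

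With one spare neuron, we can thus replace a register $x$ by $\phi(x)$, or add $\phi(x)$ to another register while keeping $x$. We also apply the lemma to step functions, after replacing each jump by a linear piece on an arbitrarily short interval.

At width $d$ there is no spare neuron. Merging two coordinates into one scalar frees a neuron, but a step function of the second coordinate then has $n^2$ steps as a function of this scalar. We overcome this by bending the line back into the plane.

**Lemma 5.2.** *Let $\phi_1,\dots,\phi_d$ be nondecreasing step functions on $[0,1]$, each with at most $n$ steps. For every $\epsilon>0$, some $E\in\mathcal{NN}(d,Cn)$ satisfies $E(x)=\sum_j\phi_j(x_j)$ outside a subset of $\Omega$ of measure at most $\epsilon$.*

*Proof.* Let $c_0<\dots<c_{\nu-1}$ be the values of $\phi_1$, and define $i(x_1)$ by $\phi_1(x_1)=c_{i(x_1)}$. By Lemma 5.1, the first two registers can compute
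$$z=x_2+4i(x_1)$$
in $2n$ layers, outside an arbitrarily small set. The other $d-2$ registers keep $x_3,\dots,x_d$.

Choose numbers with $c_0<c_0'<c_1<c_1'<\dots<c'_{\nu-1}$. Let $\Gamma:[0,4\nu-1]\to\mathbb R^2$ be affine between consecutive integers, with
$$\Gamma(4i)=(0,c_i),\quad\Gamma(4i+1)=(1,c_i),\quad\Gamma(4i+2)=(1,c_i'),\quad\Gamma(4i+3)=(0,c_i').$$
This path repeatedly moves right, up, left and up, and $\Gamma(z)=(x_2,\phi_1(x_1))$. We claim that $\Gamma\in\mathcal{NN}(2,4n)$.

Let $\Gamma_j$ agree with $\Gamma$ on $[0,j+1]$ and be affine on $[j,4\nu-1]$. Then $\Gamma_0$ is affine and $\Gamma_{4\nu-2}=\Gamma$. For $j\ge1$, let $e$ and $e'$ be the velocities of $\Gamma$ just before and just after time $j$. They are orthogonal. Write points of the plane as $\Gamma(j)+ae+be'$.

The path stays in the strip $[0,1]\times\mathbb R$, turns only at its sides, and never moves down. Hence $\Gamma([0,j])\subseteq\{a\le0\}$. So the map
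$$(a,b)\longmapsto(\min\{a,0\},\ b+\sigma(a))=(-\sigma(-a),\ (a+b)+\sigma(-a))$$
fixes $\Gamma([0,j])$, and it sends $(z-j,0)$ to $(0,z-j)$ for $z\ge j$. It therefore transforms $\Gamma_{j-1}$ into $\Gamma_j$. This is an oblique projection of the kind used by Kim et al. [2024]. It needs one layer with two neurons, holding $\sigma(-a)$ and $a+b$. The claim follows.

The registers now hold $\phi_1(x_1),x_2,\dots,x_d$. Applying Lemma 5.1 another $d-1$ times adds $\phi_2(x_2),\dots,\phi_d(x_d)$ to the first of them. ∎

One more neuron gives exponentially finer resolution.

**Lemma 5.3.** *For every $m\in\mathbb N$ and $\epsilon>0$, some $E\in\mathcal{NN}(d+1,Cm)$ agrees with $\operatorname{code}_m$ outside a subset of $\Omega$ of measure at most $\epsilon$.*

### 5.2 Circuits and representation of vectors

A *circuit of size $S$* has input bits $u_1,\dots,u_m$ and gates
$$u_t=\chi_t(v_t),\qquad v_t=\sum_{j<t}a_{tj}u_j,\qquad m<t\le S.$$
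Here $a_{tj}\in\{0,1\}$ and $\chi_t:\{0,1,2\}\to\{0,1\}$, and we require $v_t\le2$ for every input. The *output* is a linear combination $\sum_tc_tu_t$ with real coefficients.

Constants, NOT, and binary AND and OR are gates. So is the sum of any number of bits of which at most one equals $1$. We use the standard fact that a polynomial-time algorithm has Boolean circuits of polynomial size [Arora and Barak, 2009, Chapter 6].

The next lemma stores all pending gate inputs in one number. It is a form of bit extraction [Bartlett et al., 1998]. Vardi et al. [2022] used a related idea to store a whole layer in one neuron.

**Lemma 5.4.** *For every circuit of size $S$, some $D\in\mathcal{NN}(2,5S)$ maps $\sum_{i\le m}2^{-i}u_i$ to the output of the circuit, for all inputs.*

*Proof.* Put $a_{S+1,j}=c_j$. For small $\eta>0$ and $0\le t\le S$, define
$$z_t=\sum_{t<i\le m}2^{-i}u_i+\sum_{\max\{t,m\}<i\le S+1}\eta^i\sum_{j\le t}a_{ij}u_j.$$
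Then $z_0$ is the given number, and $\eta^{-S-1}z_S$ is the output. The constants in $\mathcal O(\eta)$ below may depend on the circuit.

If $1\le t\le m$, then $z_t-z_{t-1}$ depends only on $u_t$. Moreover, $z_{t-1}\ge2^{-t}-\mathcal O(\eta)$ when $u_t=1$, while $z_{t-1}\le2^{-t}-2^{-m}+\mathcal O(\eta)$ when $u_t=0$.

If $t>m$, then $z_{t-1}=\eta^t(v_t+\mathcal O(\eta))$, and
$$z_t-z_{t-1}=-\eta^tv_t+\chi_t(v_t)\sum_{i>t}\eta^ia_{it}$$
depends only on $v_t$.

For small enough $\eta$, the possible values of $z_{t-1}$ therefore lie in at most three disjoint closed intervals, on each of which $z_t-z_{t-1}$ is constant. So $z_t$ is a continuous piecewise linear function of $z_{t-1}$ with at most five pieces. Apply Lemma 5.1 for each $t$. ∎

We also need a circuit version of the sparse vector representations of Siegel [2023] and Yang [2024, Theorem 4.6]. Put
$$H(N,M)=\min\{N,M\}\,(1+|\log_2(N/M)|).$$

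**Lemma 5.5.** *Let $N,M\in\mathbb N$ and $w=\lceil\log_2(N+M+2)\rceil$, and let $y\in\mathbb Z^N$ satisfy $\|y\|_1\le M$. There is a circuit of size at most $C(\sqrt{H(N,M)}+w^C)$ whose gates produce the sign and binary digits of $y_i$ from the $w$ binary digits of $i\in\{1,\dots,N\}$. The constant $C$ is absolute.*

### 5.3 The decoder

By (2.1), it suffices in this subsection and the next to consider $\|f\|_{\mathcal B^s_{q,\infty}}\le1$, apart from one Sobolev case that we treat separately. If $q>p$, we replace $q$ by $p$. This does not increase the Besov norm and does not change $\theta$. So we assume $q\le p<\infty$. Put $\delta=s-d\theta>0$. Fix $0<\tau\le\delta/2$, with $\tau<|1-\beta|$ if $\beta\ne1$. Since $\theta\le1$, we have $\delta-\tau\theta\ge\tau$.

We use the following classical consequence of Whitney's inequality [DeVore and Popov, 1988]. For each $\ell\ge0$, there is a function $P_\ell$ with $\|f-P_\ell\|_q\le C\omega_k(f,2^{-\ell})_q$ that is a polynomial, of degree less than $k$ in each variable, on every half-open dyadic cube of side $2^{-\ell}$.

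Let $f_0=P_0$ and $f_\ell=P_\ell-P_{\ell-1}$. Then $\|f_\ell\|_q\le C2^{-\ell s}$. If $U$ is a union of cubes of level $\ell$, the equivalence of norms on polynomials and the inclusion $\ell^q\subseteq\ell^p$ give
$$\|f_\ell\|_{L^p(U)}+2^{-\ell}\|\nabla f_\ell\|_{L^p(U)}\le C2^{\ell d\theta}\|f_\ell\|_{L^q(U)}.\tag{5.1}$$
The gradient is taken cube by cube. In particular, $\|f_\ell\|_p\le C2^{-\ell\delta}$, and $f=\sum_\ell f_\ell$ in $L^p$.

**Proposition 5.6.** *For every $L\ge2$, there are $m\le C\log L$ and a network $D\in\mathcal{NN}(2,CL)$, bounded on $\mathbb R$, such that $F=D\circ\operatorname{code}_m$ satisfies $\|f-F\|_p\le CL^{-2s/d}$.*

*Proof.* We quantize level by level, following Siegel [2023] and Yang [2024]. Let $J$ be the least integer with $2^{Jd}\ge L^2$, and let $J^*=\lceil sJ/\delta\rceil$. The levels $\ell>J^*$ have total $L^p$ norm at most $C2^{-Js}$, and we discard them.

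On each cube $2^{-\ell}(\mathbf i+[0,1)^d)$, expand $f_\ell$ in the monomials $(2^\ell x-\mathbf i)^\nu$. This gives a coefficient vector $a_\ell$ of length $N_\ell=k^d2^{\ell d}$. The $L^p$ norm of such an expansion is comparable to $2^{-\ell d/p}$ times the $\ell^p$ norm of its coefficients, and likewise for $q$. Thus
$$\|a_\ell\|_q\le R_\ell:=C2^{\ell(d/q-s)}.$$
Round the entries of $a_\ell$ toward zero to multiples of a step $\epsilon_\ell$, obtaining $\epsilon_\ell y_\ell$ with $y_\ell\in\mathbb Z^{N_\ell}$. Let $\widetilde f_\ell$ be the corresponding piecewise polynomial.

**Case 1: $\ell\le J$.** Take $\epsilon_\ell=2^{-Js-(J-\ell)}$. Then $\|f_\ell-\widetilde f_\ell\|_p\le C\epsilon_\ell$, and Hölder's inequality gives
$$\|y_\ell\|_1\le N_\ell^{1-1/q}R_\ell/\epsilon_\ell\le M_\ell:=\lceil CN_\ell2^{(s+1)(J-\ell)}\rceil.$$
Hence $H(N_\ell,M_\ell)\le C2^{\ell d}(1+J-\ell)$.

**Case 2: $J<\ell\le J^*$.** Take $M_\ell=\lceil2^{Jd-\tau(\ell-J)}\rceil$ and $\epsilon_\ell=R_\ell M_\ell^{-1/q}$. As $y_\ell$ has integer entries, $\|y_\ell\|_1\le\|y_\ell\|_q^q\le M_\ell$. Also, $H(N_\ell,M_\ell)\le CM_\ell(1+\ell-J)$. The rounding error has $\ell^p$ norm at most $\epsilon_\ell^{1-q/p}R_\ell^{q/p}=R_\ell M_\ell^{-\theta}$. Therefore
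$$\|f_\ell-\widetilde f_\ell\|_p\le C2^{-\ell\delta}M_\ell^{-\theta}\le C2^{-Js}2^{-\tau(\ell-J)}.$$

Put $G=\sum_{\ell\le J^*}\widetilde f_\ell$. Summing over both cases gives
$$\|f-G\|_p\le C2^{-Js},\qquad\sum_{\ell\le J^*}\sqrt{H(N_\ell,M_\ell)}\le C(2^{Jd/2}+J^{3/2})\le CL.$$
On each cube of level $J^*$, $G$ is a polynomial with gradient bounded by $2^{CJ}$. So for some integer $m$ with $J^*\le m\le CJ$, the function $F(x)=G(2^{-m}\lfloor2^mx\rfloor)$ satisfies $|F-G|\le2^{-Js}$.

We compute $F$ by a circuit whose inputs are the $dm$ digits of $\operatorname{code}_m(x)$. For each $\ell$, $k^d$ applications of Lemma 5.5 retrieve the entries of $y_\ell$ that belong to the cube containing $x$. Computing their indices, and evaluating $\widetilde f_\ell/\epsilon_\ell$ exactly at $2^{-m}\lfloor2^mx\rfloor$, is arithmetic on numbers with $\mathcal O(J)$ digits. It needs at most $CJ^C$ gates.

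The value $F(x)$ is a real linear combination of the digits of the positive and negative parts of these results. The total size is at most $C(L+J^C)\le CL$. Apply Lemma 5.4, and add one layer that truncates at $\|F\|_\infty$. ∎

### 5.4 Adaptive product grids

Given a partition of $[0,1]$ into intervals, let $Q_j$ average a function over these intervals in the variable $x_j$. This operator is a contraction on $L^p(\Omega)$.

**Proposition 5.7.** *For every $L\ge2$ and $1\le j\le d$, there is a partition with at most $CL$ intervals such that*
$$\|f-Q_jf\|_p\le C\begin{cases}L^{-\min\{1,\beta\}},&\beta\ne1,\\ L^{-1}\log^2(2L),&\beta=1.\end{cases}$$
*If $f$ lies in the unit ball of $\mathcal W^{s,q}(\Omega)$, the logarithmic factor can be omitted.*

*Proof.* Let $j=1$. It is enough to approximate $f$ by a function $h$ that is a step function of $x_1$, with at most $CL$ breakpoints that do not depend on the other variables. For the resulting partition, $Q_1h=h$, and so $\|f-Q_1f\|_p\le2\|f-h\|_p$.

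We first claim that for every $\ell$ and every real $n>0$, there is such a function $h_\ell$ with at most $4n$ breakpoints and
$$\|f_\ell-h_\ell\|_p\le C2^{-\ell\beta}(2^\ell/n)^t\qquad\text{for both }t=\theta\text{ and }t=1.\tag{5.2}$$
We may assume $f_\ell\neq0$. For each dyadic interval $I$ of length $2^{-\ell}$, put
$$U_I=I\times[0,1]^{d-1},\qquad\pi_I=2^{-\ell}+\|f_\ell\|_{L^q(U_I)}^q/\|f_\ell\|_q^q.$$
Then $\sum_I\pi_I=2$. If $n\pi_I<1$, let $h_\ell=0$ on $U_I$. Otherwise, divide $I$ into $\lfloor n\pi_I\rfloor$ equal parts, and average $f_\ell$ in $x_1$ over each part. This creates at most $\sum_I2n\pi_I=4n$ breakpoints.

By (5.1) and the one-dimensional Poincaré inequality,
$$\|f_\ell-h_\ell\|_{L^p(U_I)}\le C2^{-\ell\delta}\pi_I^{1/q}\min\{1,(n\pi_I)^{-1}\}\le C2^{-\ell\delta}n^{-t}\,\pi_I^{1/p}\,\pi_I^{\theta-t}.$$
We have $\pi_I^{\theta-t}\le2^{\ell(t-\theta)}$ and $\delta+\theta=\beta$. Summing $p$-th powers over $I$ proves (5.2).

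Now let $J=\lfloor\log_2L\rfloor$, and apply (5.2) at level $\ell$ with the following choices $n=n_\ell$.

**Case 1: $\beta<1$.** Take $n_\ell=2^{J-\tau|\ell-J|}$. For $\ell\le J$, the choice $t=1$ bounds the error by $C2^{-J\beta}2^{-(1-\beta-\tau)(J-\ell)}$. For $\ell>J$, the choice $t=\theta$ bounds it by $C2^{-J\beta}2^{-\tau(\ell-J)}$.

**Case 2: $\beta>1$.** Take $n_\ell=2^{J-\tau\ell}$ and $t=1$. The error at level $\ell$ is at most $C2^{-J}2^{-(\beta-1-\tau)\ell}$.

**Case 3: $\beta=1$.** For $\ell\le J$, take $n_\ell=2^J/(J+1)$ and $t=1$. Each of these levels has error at most $C(J+1)2^{-J}$. Treat $\ell>J$ as in Case 1.

In all cases $\sum_\ell n_\ell\le CL$, and $h_\ell=0$ for large $\ell$. The function $h=\sum_\ell h_\ell$ gives the stated bounds.

Finally, let $\beta=1$ and $\|f\|_{\mathcal W^{s,q}}\le1$. We claim that
$$\int_0^1\|\partial_1f(t,\cdot)\|_{L^p([0,1]^{d-1})}\,dt\le C.\tag{5.3}$$
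If $\theta=0$, then $s=1$ and this is Hölder's inequality. If $\theta>0$, we use the Fubini property
$$\int_0^1\|u(t,\cdot)\|^q_{\mathcal W^{s-1,q}([0,1]^{d-1})}\,dt\le C\|u\|^q_{\mathcal W^{s-1,q}(\Omega)}$$
with $u=\partial_1f$. It is immediate for integer $s$. Otherwise it follows, after extension to $\mathbb R^d$, from Triebel [2001, Theorem 4.4]. Since $s-1=(d-1)(1/q-1/p)$ and $p<\infty$, the Sobolev embedding $\mathcal W^{s-1,q}([0,1]^{d-1})\hookrightarrow L^p([0,1]^{d-1})$ then gives (5.3).

Divide $[0,1]$ into $L$ intervals that contribute equally to (5.3). By Minkowski's inequality, $\|f(t,\cdot)-f(t',\cdot)\|_{L^p}\le C/L$ for almost all $t,t'$ in the same interval. Hence $\|f-Q_1f\|_p\le C/L$. ∎

### 5.5 Approximation of Sobolev and Besov functions

*Proof of the upper bounds in Theorems 2.1, 2.2 and 2.3.* The ball $\mathcal F$ is bounded in $L^p$, so it suffices to prove the bounds with depth $CL$ for $L\ge2$. Let $f\in\mathcal F$, and take $m$, $D$ and $F$ from Proposition 5.6.

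For width $d+1$, take $E$ from Lemma 5.3. The network $g=D\circ E$ lies in $\mathcal{NN}(d+1,CL)$ and satisfies $\|g-F\|_p\le2\epsilon^{1/p}\sup|D|$. For small $\epsilon$, we get $\|f-g\|_p\le CL^{-2s/d}$.

For width $d$, take the $d$ partitions from Proposition 5.7. The operator $Q=Q_1\cdots Q_d$ averages over the boxes of their product. Since the $Q_j$ are contractions, $\|f-Qf\|_p\le\sum_j\|f-Q_jf\|_p$.

Choose a uniformly distributed point in each interval of each partition, all independently. Let $\xi(x)$ be obtained by replacing each coordinate of $x$ by the point chosen in its interval. Then $\xi(x)$ is uniform in the box containing $x$, and $Qf$ is constant on that box. Therefore
$$\mathbb E\|F\circ\xi-Qf\|_p^p=\|F-Qf\|_p^p.$$
Fix a choice of interior points for which $\|F\circ\xi-Qf\|_p\le\|F-Qf\|_p$. The triangle inequality gives
$$\|f-F\circ\xi\|_p\le\|f-F\|_p+2\sum_{j=1}^d\|f-Q_jf\|_p.\tag{5.4}$$

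Now $\operatorname{code}_m(\xi(x))=\sum_j\phi_j(x_j)$, where each $\phi_j$ is a nondecreasing step function with at most $CL$ steps. Take $E$ from Lemma 5.2. Then $g=D\circ E\in\mathcal{NN}(d,CL)$, and $\|g-F\circ\xi\|_p\le2\epsilon^{1/p}\sup|D|$. For small $\epsilon$, (5.4) and Propositions 5.6 and 5.7 give the required bounds.

The upper bound in Theorem 2.3 follows from Theorem 2.1 with $s=d$ and $q=\infty$. ∎

## Appendix A Proofs of technical results

### A.1 Proof of Lemma 5.1

On the bounded range of $x$, write $\phi(x)=c_0+\sum_{i=1}^nc_i\sigma(x-t_i)$ with $t_1<\dots<t_n$. Let the two neurons of layer $i$ hold
$$\sigma(x-t_i)\qquad\text{and}\qquad R+y+c_0+\sum_{j<i}c_j\sigma(x-t_j),$$
where $R$ is large enough to keep the second quantity positive. Each layer is computable from the previous one, because $\sigma(x-t_{i+1})=\sigma(\sigma(x-t_i)-(t_{i+1}-t_i))$. The output is affine in the last layer. ∎

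### A.2 Proof of Lemma 5.3

We first free a register by moving digits from $x_1$ to $x_2$, as in the baker's map. Let $b_i$ be the $i$-th binary digit of $x_1$, and put
$$\rho_i=2^ix_1-\lfloor2^ix_1\rfloor,\qquad y_i=x_2+\sum_{j\le i}2^jb_j.$$
Since $y_{i-1}\le2^i-1$, we have
$$y_i=y_{i-1}+2^i\,\mathbf 1\{\rho_{i-1}\ge1/2\},\qquad\rho_i=2\rho_{i-1}-\mathbf 1\{y_i\ge2^i\}.$$
Up to scaling, each update adds a step function of one register to another. By Lemma 5.1, it needs one spare neuron and a bounded number of layers. After $m$ rounds, discard $\rho_m$ and use its register as an accumulator, initially zero.

The register $y_m$ contains the required digits of both $x_1$ and $x_2$. Process its digits from the most significant one downward. The current leading digit is a step function of the register. Add it to the accumulator with its weight in $\operatorname{code}_m$, and then remove it from the register. Each operation again needs only the spare neuron. Do the same for $x_3,\dots,x_d$.

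The width is $d+1$ and the depth is at most $Cm$. If no coordinate of $x$ is a dyadic rational, no step function is evaluated at its jump. So the measure of the exceptional set tends to zero as the linear transitions shrink. ∎

### A.3 Proof of Lemma 5.5

We combine the integer codes of Elias [1975], a block directory as in succinct data structures [Jacobson, 1989], and the classical row-and-column method for table lookup. Write $H=H(N,M)$, and assume $y\ne0$.

**The code.** Let $i_1<\dots<i_K$ be the support of $y$, and put $i_0=0$. Encode each record $(i_j-i_{j-1},y_{i_j})$ by a sign bit and two Elias codewords. Its length is at most
$$C(1+\log_2(i_j-i_{j-1})+\log_2|y_{i_j}|)\le Cw.$$
By concavity of the logarithm and $K\le\min\{N,M\}$, the total length is at most
$$CK(1+\log_2(N/K)+\log_2(M/K))\le CH.$$

Group consecutive records into packets, closing a packet as soon as it has at least $w^2$ bits. There are $n\le1+CH/w^2$ packets. Give each packet a header containing the position of its first entry and its number of records. Pad all packets to a common length $b\le Cw^2$.

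The *key* of a packet is the position of its first entry, except that the first packet has key $0$. Then $y_i$ is determined by $i$ and the last packet whose key is at most $i$.

**Finding the packet number.** Arrange the keys row by row in an $A\times A$ array, where $A=\lceil\sqrt n\,\rceil$. Fill unused places with the key $2^w-1>N$. Comparing $i$ with the first key of each row takes $\mathcal O(Aw)$ gates. It yields bits $e_1,\dots,e_A$, exactly one of which is $1$, marking the last row whose first key is at most $i$.

Each digit of each key and packet number in the marked row is a sum of some of the $e_j$. It therefore costs one gate. Another $A$ comparisons mark the correct column, and AND and OR gates select its packet number. This stage uses $\mathcal O(w\sqrt n)$ gates.

**Retrieving the packet.** Let $A'$ and $B'$ be the least powers of two that are at least $\sqrt{nb}$ and $\max\{1,\sqrt{n/b}\}$, respectively. Arrange the packets, numbered from zero, in an $A'\times B'$ array. The high and low digits of the packet number specify a row and a column. Binary trees of AND gates produce all row and column indicators with $\mathcal O(A'+B')$ gates.

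As before, each of the $B'b$ bits in the marked row costs one gate. Selecting the column costs $\mathcal O(B'b)$ more. This stage uses $\mathcal O(\sqrt{nb}+b)$ gates.

**Decoding.** Given $i$ and the packet, $y_i$ can be found in time polynomial in $w$, and hence with $Cw^C$ gates. The total size is at most $C(w\sqrt n+w^C)\le C(\sqrt H+w^C)$. ∎
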